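# CONTINUATION CLASSES OF STRONGLY SUBREGULAR MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the radius theorem for strong metric subregularity, the mappings with that property form an open set. We determine its connected components for finite-dimensional generalized equations $G(x)+M(x)\ni 0$ at a fixed solution, where $M$ is fixed and proto-differentiable and $G$ is varied in the Lipschitz modulus. Two invariants classify the components. One is a homotopy class, and the other records a drift across scales. Each homotopy class carries either one component or continuum many, and exactly one of them contains directionally differentiable data. We decide which alternative occurs for systems of equations and for maximal monotone $M$. For a variational inequality over a polyhedral set, the topological index is a complete invariant when the critical cone has dimension at least four. When that cone is three-dimensional and not a subspace, every index is shared by continuum many components.

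**Key Words.** Conditioning, strong subregularity, continuation, topological index, variational inequalities.

**AMS Subject Classification.** 49J53, 49J40, 55Q52, 90C31.

## 1 Introduction

Two classical facts describe the set of nonsingular real matrices. The first is the Eckart-Young theorem: the largest open ball around $A$ within that set has radius $1/\|A^{-1}\|$. The second says that by moving repeatedly within such balls one reaches exactly the matrices whose determinant has the sign of $\det A$. In a continuation method, the first fact limits the length of a step, and the second tells which starting problems can lead to a given one.

The first fact has been carried far in variational analysis. Dontchev, Lewis and Rockafellar [6] extended it to metric regularity. Dontchev and Rockafellar [8] treated strong regularity and strong subregularity, and they distinguished these three properties from plain subregularity on the ground that they define open sets of mappings. Later work has added to the stability theory, the spaces and the perturbations covered [4], [5], [11]. These results concern one ball at a time, and we know of no counterpart to the second fact. *What are the connected components of the open set of well-posed problems?*

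We answer this for strong subregularity in finite dimensions. Consider
$$G(x)+M(x)\ni 0$$
with the reference solution at the origin. The mapping $M:\mathbb R^n\rightrightarrows\mathbb R^m$ is fixed and proto-differentiable at $0$ for $0$. The data $G$ is Lipschitz continuous near $0$ and vanishes there. Changes in $G$ are measured by the Lipschitz modulus, as in the radius formula [8, (5.11)].

One would expect the homotopy class on a small sphere, which for square systems is the index, to be the whole answer. It is not. A second invariant records how the problem winds as the sphere shrinks, and the two together are complete (Theorem 3.3). This leads to a dichotomy (Theorem 3.4). Either a homotopy class is a single component, and the moduli of two of its problems bound the number of continuation steps between them, or it splits into continuum many components. In the second case all but one of the components are *exotic*, meaning that they contain no directionally differentiable data.

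For $m\ge2$ equations in $n\ge2$ unknowns, exotic components exist exactly when $m=2$, or $m=n+1$, or $m$ is odd and $n=2m-3$ (Theorem 4.1). For maximal monotone $M$, they exist exactly when the closure of the domain of the graphical derivative of $M$ is a plane or has dimension three (Theorem 5.1). For a polyhedral variational inequality, that set is the critical cone.

The use of the index for variational inequalities is standard [9], and counting continuation steps through condition numbers is an idea developed by Shub [17] for polynomial systems. Our second invariant is related to the bounded obstructions of Block and Weinberger [1] and to the fixed point theory on noncompact manifolds in [18]. Its simplest instance is the logarithmic spiral, whose factorization into nearly isometric mappings was studied by Freedman and He [10]. The homotopy groups we need are classical and are quoted where they are used.

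Section 2 converts the data into a curve in a function space, and Section 3 classifies such curves. Equations and variational inequalities are then treated in turn.

## 2 Background in Strong Subregularity

Norms on $\mathbb R^n$ and $\mathbb R^m$ are Euclidean, and $S$ is the unit sphere of $\mathbb R^n$. A mapping $F$ with $0\in F(0)$ is *strongly subregular* at $0$ for $0$ if, for some $\kappa>0$, one has $\|x\|\le\kappa\, d(0,F(x))$ for all $x$ near $0$. The infimum of such $\kappa$ is $\operatorname{subreg}F(0|0)$.

Let $\mathcal L$ be the space of mappings $G$ into $\mathbb R^m$ that are defined and Lipschitz continuous near $0\in\mathbb R^n$ and have $G(0)=0$. We use the seminorms
$$\operatorname{clm}G=\limsup_{x\to0}\frac{\|G(x)\|}{\|x\|}\ \le\ \operatorname{lip}G=\limsup_{x,x'\to0,\ x\ne x'}\frac{\|G(x)-G(x')\|}{\|x-x'\|},$$
and give $\mathcal L$ the topology of the second.

Throughout, $M$ has $0\in M(0)$ and is *proto-differentiable* there [15]. This means that the sets $\tau^{-1}\operatorname{gph}M$ converge in the Painlevé-Kuratowski sense as $\tau\downarrow0$. The limit is the graph of the graphical derivative $H=DM(0|0)$. The assumption holds, for instance, whenever $\operatorname{gph}M$ is semialgebraic. Put
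$$\sigma(G)=\liminf_{x\to0,\ x\ne0}\frac{d(0,G(x)+M(x))}{\|x\|},\qquad \mathcal W=\{G\in\mathcal L\mid\sigma(G)>0\}.$$
Then $G\in\mathcal W$ exactly when $G+M$ is strongly subregular at $0$ for $0$, and in that case $\sigma(G)=1/\operatorname{subreg}(G+M)(0|0)$. The triangle inequality gives the perturbation estimate of [8, Theorem 5.6]:
$$\sigma(G')\ \ge\ \sigma(G)-\operatorname{clm}(G'-G).\tag{2.1}$$
Thus $\mathcal W$ is open. If $\sigma$ is infinite somewhere, then $\mathcal W=\mathcal L$. We set this trivial case aside and take $\sigma$ to be finite.

**Definition 2.1** (continuation classes). *The passage from $G\in\mathcal W$ to $G'\in\mathcal L$ is a safe step if $\operatorname{lip}(G'-G)\le\sigma(G)/2$. The class of $G$ is the set of mappings that can be reached from $G$ in finitely many safe steps.*

The classes are the connected components of $\mathcal W$. Indeed, a safe step spans a segment in $\mathcal W$. Conversely, $\sigma$ is bounded away from zero along any path in $\mathcal W$, so the path can be divided into safe steps.

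The deformations that we construct will not be continuous in the Lipschitz modulus. The next lemma shows that a weaker kind of continuity is enough. From now on, $L$ and $L'$ denote positive integers.

**Lemma 2.2** (from calm deformations to safe steps). *Suppose $G_s\in\mathcal L$, $s\in[0,1]$, satisfy*
$$\operatorname{lip}G_s\le L,\qquad\sigma(G_s)\ge1/L,\qquad\operatorname{clm}(G_s-G_{s'})\le L|s-s'|.$$
*Then $G_1$ can be reached from $G_0$ in $16L^4$ safe steps.*

**Proof.** Divide $[0,1]$ into $2L^2$ equal intervals. For each such interval $[s,s']$, (2.1) gives $\sigma\ge1/(2L)$ on the segment from $G_s$ to $G_{s'}$. This segment has length at most $2L$ in the Lipschitz modulus. Cut it into $8L^2$ equal pieces. □

Let $E=C(S,\mathbb R^m)$ with the maximum norm. For $h\in E$ define
$$\delta(h)=\inf\{\|h(u)+v\|\mid u\in S,\ v\in H(u)\},\qquad \Omega=\{h\in E\mid\delta(h)>0\}.$$
Because $\operatorname{gph}H$ is closed, the infimum is attained when finite. Hence $h\in\Omega$ if and only if $0\notin h(u)+H(u)$ for every $u\in S$. We have $\delta(h')\ge\delta(h)-\|h'-h\|$, so $\Omega$ is open. By the Arzelà-Ascoli theorem, the sets
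$$Q_L=\{h\in E\mid \|h\|\le L,\ h\text{ is }L\text{-Lipschitz},\ \delta(h)\ge1/L\}$$
are compact.

The *profile* of $G\in\mathcal L$ is the curve $g$ in $E$ defined for large $t$ by
$$g(t)(u)=e^tG(e^{-t}u).$$
It converges as $t\to\infty$ exactly when $G$ is directionally differentiable at $0$.

**Lemma 2.3** (characterization by profiles).

(a) *One has $\sigma(G)=\liminf_{t\to\infty}\delta(g(t))$. If $\operatorname{lip}G<L$ and $\sigma(G)>1/L$, then for large $t$ the profile is $2L$-Lipschitz with values in $Q_L$.*

(b) *Every $L$-Lipschitz curve $g:[t_0,\infty)\to Q_L$ is the profile of some $G\in\mathcal W$ with $\operatorname{lip}G\le3L$ and $\sigma(G)\ge1/L$.*

**Proof.** (a) If $\operatorname{lip}G<L$, then for large $t$ the functions $g(t)$ are $L$-Lipschitz and bounded by $L$. They therefore lie in a compact subset of $E$. Differentiating $e^tG(e^{-t}u)$ at almost every $t$ gives the constant $2L$.

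Take $x_j=e^{-t_j}u_j\to0$, with $u_j\in S$, and $y_j\in M(x_j)$ such that $\|G(x_j)+y_j\|/\|x_j\|\to\sigma(G)$. Along a subsequence, $u_j\to u$, $g(t_j)\to h$ and $e^{t_j}y_j\to v\in H(u)$. Hence
$$\lim\delta(g(t_j))=\delta(h)\le\|h(u)+v\|=\sigma(G).$$

For the opposite inequality, let $t_j\to\infty$ realize the lower limit, with $g(t_j)\to h$, and let $(u,v)$ attain $\delta(h)$. Proto-differentiability provides $(u_j,v_j)\to(u,v)$ with $e^{-t_j}(u_j,v_j)\in\operatorname{gph}M$. Testing the definition of $\sigma(G)$ at the points $e^{-t_j}u_j$ gives $\sigma(G)\le\delta(h)$.

(b) Put $G(x)=\|x\|\,g(-\log\|x\|)(x/\|x\|)$ and $G(0)=0$. This mapping is $2L$-Lipschitz on rays from $0$ and $L$-Lipschitz on spheres about $0$. Given $\|x'\|\le\|x\|$, let $x''$ be the projection of $x$ onto the ball of radius $\|x'\|$. Both $\|x-x''\|$ and $\|x''-x'\|$ are at most $\|x-x'\|$, so $\operatorname{lip}G\le3L$. Now apply (a). □

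## 3 Type and Drift

For $G\in\mathcal W$, the profile eventually stays in one component of $\Omega$. We call this component the *type* of $G$.

Fix a component $\Omega_0$. Restrictions of positively homogeneous, piecewise linear mappings are dense in $E$, so we may choose such a restriction $h_0\in\Omega_0$. The *group of the type* is
$$\Gamma=\pi_1(\Omega_0,h_0).$$

A mapping into $\Omega$ from a unit interval, a unit square or the boundary of a unit square will be called *$L$-controlled* if it is $L$-Lipschitz and has values in $Q_L$. A family of mappings is *controlled* if one $L$ serves for all its members.

Every continuous mapping of an interval or square into $\Omega$ can be uniformly approximated by a controlled one. To see this, interpolate affinely on a fine triangulation, using Lipschitz functions as the values at the vertices. Endpoints of a path can be kept if they are already Lipschitz functions. In particular, every element of $\Gamma$ is represented by a controlled loop.

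**Lemma 3.1** (uniformity). *For every $L$ there is $L'$ such that the following hold.*

(a) *Every $h\in Q_L\cap\Omega_0$ is joined to $h_0$ by an $L'$-controlled path.*

(b) *The $L$-controlled loops at $h_0$ represent only finitely many elements of $\Gamma$. In particular, $\Gamma$ is countable.*

(c) *Every $L$-controlled mapping of $\partial[0,1]^2$ that is null-homotopic in $\Omega$ has an $L'$-controlled extension to $[0,1]^2$.*

**Proof.** Each of the three families is totally bounded in the uniform norm, by the Arzelà-Ascoli theorem. Also, $\delta\ge1/(2L)$ within distance $1/(2L)$ of $Q_L$.

For (a), choose a finite $1/(2L)$-net in $Q_L\cap\Omega_0$. Join $h_0$ to each of its points by a controlled path, and continue to $h$ along a segment.

For (b), two such loops at distance at most $1/(2L)$ are homotopic along segments.

For (c), choose a finite $1/(4L)$-net in the family. Extend each of its members continuously over the square, and approximate the extension within $1/(4L)$ by a controlled mapping. This gives finitely many controlled mappings $P$ such that every $\beta$ in the family is within $1/(2L)$ of the boundary values of one of them. Place that $P$ on the concentric square of half the size. On the remaining collar, interpolate linearly along rays from the center between the boundary values of $P$ and $\beta$. On the collar $\delta\ge1/(2L)$, and all the Lipschitz and norm bounds depend only on $L$ and the finite list. □

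A *walk* in $\Gamma$ is a sequence $(\gamma_j)$, defined for large integers $j$, whose increments $\gamma_j^{-1}\gamma_{j+1}$ take finitely many values. Two walks are *parallel* if, for some $c\in\Gamma$, the elements $\gamma_j^{-1}c\,\gamma_j'$ take finitely many values. This is an equivalence relation. When $\Gamma$ is finitely generated and abelian of rank one, its equivalence classes are the integer sequences with bounded increments, taken modulo bounded sequences.

**Definition 3.2** (drift). *Let $G\in\mathcal W$ have type $\Omega_0$. For a large integer $j_0$, choose a controlled family of paths $a_j$ from $h_0$ to $g(j)$, $j\ge j_0$, and put*
$$\gamma_j=\big[\,a_{j_0}\cdot g|_{[j_0,j]}\cdot a_j^{-1}\big]\in\Gamma.$$
*The drift of $G$ is the set of walks parallel to $(\gamma_j)$.*

The paths exist by Lemmas 2.3(a) and 3.1(a). The increments are represented by the controlled family of loops $a_j\cdot g|_{[j,j+1]}\cdot a_{j+1}^{-1}$, so $(\gamma_j)$ is a walk by Lemma 3.1(b). Other choices of $j_0$ and $a_j$ multiply $\gamma_j$ on the left by a constant and on the right by elements of a finite set. The drift is therefore well defined.

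**Theorem 3.3** (classification). *Two members of $\mathcal W$ belong to the same class if and only if they have the same type and the same drift. Every component of $\Omega$, together with every parallelism class of walks in its group, occurs.*

**Proof.** We first show that the invariants are locally constant. Suppose $\operatorname{lip}(G'-G)<\sigma(G)$. By Lemma 2.3(a), the segments $[g(t),g'(t)]$ lie in one $Q_L$ for all large $t$. The types therefore agree. If $a_j'$ is taken to be $a_j$ followed by $[g(j),g'(j)]$, the homotopy along these segments gives $\gamma_j'=\gamma_j$.

Next, let a walk in $\Gamma$ be given. Represent each of its finitely many increments by a controlled loop, and let $g$ traverse the loop for $\gamma_j^{-1}\gamma_{j+1}$ on $[j,j+1]$. Lemma 2.3(b) yields $G\in\mathcal W$ with the required type and drift.

Finally, suppose $G$ and $G'$ have type $\Omega_0$ and that $b_j=\gamma_j^{-1}c\,\gamma_j'$ takes finitely many values. Represent these values by controlled loops, also written $b_j$. The paths
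$$v_j=a_j^{-1}\cdot b_j\cdot a_j'$$
run from $g(j)$ to $g'(j)$ and form a controlled family. On the boundary of $[j,j+1]\times[0,1]$, put $g$ on the bottom, $g'$ on the top, and $v_j$, $v_{j+1}$ on the sides. Transported to $h_0$ along $a_j$, this loop represents
$$(\gamma_j^{-1}\gamma_{j+1})\ b_{j+1}\ \big((\gamma_j')^{-1}\gamma_{j+1}'\big)^{-1}\ b_j^{-1}=1.$$
By Lemma 3.1(c), all these squares can be filled with one constant $L'$. The fillings agree on common sides, so they form an $L'$-Lipschitz mapping
$$\Phi:[j_0,\infty)\times[0,1]\to Q_{L'},\qquad\Phi(\cdot,0)=g,\quad\Phi(\cdot,1)=g'.$$
Let $G_s$ have profile $\Phi(\cdot,s)$. Then $\operatorname{lip}G_s\le3L'$, $\sigma(G_s)\ge1/L'$ and $\operatorname{clm}(G_s-G_{s'})\le L'|s-s'|$. Lemma 2.2 completes the proof. □

Call a class *exotic* if none of its members is directionally differentiable at $0$. An exotic class contains no smooth, piecewise smooth, semismooth or semialgebraic member. Recall that a group is *locally finite* if all its finitely generated subgroups are finite.

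**Theorem 3.4** (dichotomy). *Exactly one class of type $\Omega_0$ is not exotic, and it contains a piecewise linear mapping. The following are equivalent:*

(a) *there is no other class of type $\Omega_0$;*

(b) *$\Gamma$ is locally finite;*

(c) *for every $L$ there is $N$ such that any two mappings of type $\Omega_0$ that lie in the same class, and have $\operatorname{lip}<L$ and $\sigma>1/L$, are joined by at most $N$ safe steps.*

*When these conditions fail, there are exactly continuum many classes of type $\Omega_0$.*

**Proof.** If $G\in\mathcal W$ is directionally differentiable, its profile converges to a point of $\Omega$ and eventually stays in a ball within $\Omega$. Taking $a_j$ to be $a_{j_0}$ followed by a segment gives $\gamma_j=1$. By Theorem 3.3, all such $G$ of type $\Omega_0$ lie in the class of the homogeneous extension of $h_0$.

Assume (b), and let $G$, $G'$ have type $\Omega_0$ with $\operatorname{lip}<L$ and $\sigma>1/L$. Choose their paths $a_j$, $a_j'$ by Lemma 3.1(a). The increments of both walks then lie in a finite set depending only on $L$, which generates a finite subgroup $\Gamma_L$. Both walks start at $1$, so they stay in $\Gamma_L$. This proves (a). In the last part of the proof of Theorem 3.3 we may now take $c=1$ and use fixed representatives for the elements of $\Gamma_L$. The constant $L'$ there depends only on $L$, and Lemma 2.2 gives (c).

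Now suppose $\Gamma$ has an infinite, finitely generated subgroup. Its Cayley graph contains a geodesic ray $1=\rho_0,\rho_1,\dots$, so that $\rho_i^{-1}\rho_k$ has word length $|i-k|$. Consider the walks
$$\gamma_j^\theta=\rho_{\lfloor\theta j\rfloor},\qquad\theta\in[0,1].$$
If $\gamma^{\theta'}$ and $\gamma^{\theta''}$ are both parallel to $\gamma^\theta$ with the same $c$, then $(\gamma_j^{\theta'})^{-1}\gamma_j^{\theta''}$ takes finitely many values, which forces $\theta'=\theta''$. Since $\Gamma$ is countable, each drift contains only countably many of these walks. There are thus continuum many drifts, and a countable group cannot have more. In particular, (a) fails.

To see that (c) fails, let $G^k$ realize the walk that goes back and forth along $\rho_0,\dots,\rho_k$. Use the same finite collection of loops for all $k$. Let $G'$ have the constant profile $h_0$. All these mappings lie in one class and satisfy the bounds in (c) for one $L$. Suppose $G^k=G_0,\dots,G_N=G'$ is a chain of safe steps, with $N$ independent of $k$. By (2.1),
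$$\sigma(G_{i+1})\ge\tfrac12\sigma(G_i),\qquad\operatorname{lip}G_{i+1}\le\operatorname{lip}G_i+\tfrac12\big(\sigma(0)+\operatorname{lip}G_i\big).$$
For large $t$, the polygon through $g_0(t),\dots,g_N(t)$ is therefore controlled with a constant independent of $k$. At $t=j$ it is a loop at $h_0$, and its homotopy class $b_j$ lies in a finite set $\Delta$ independent of $k$. Varying $t$ shows that $\gamma_jb_j$ is eventually constant, where $(\gamma_j)$ is the walk of $G^k$. That walk takes $k+1$ values infinitely often, so $k+1\le\#\Delta$. This is impossible for large $k$. □

No simplification to abelian groups is possible in general.

**Example 3.5** (arbitrary groups). *Every finitely presented group is the group of a type for some $M:\mathbb R\rightrightarrows\mathbb R^5$ whose graph is a finite union of polyhedral convex cones.*

**Detail.** Embed a finite connected two-dimensional complex with that fundamental group in $\mathbb R^5$. Let $P$ be the complement of the interior of a polyhedral regular neighborhood. Take for $\operatorname{gph}M$ the closure of $\{(\tau,-\tau y)\mid\tau\ge0,\ y\in P\}$. Then $H=M$, and $\Omega=\{h\mid h(1)\notin P\}$ is homeomorphic to $(\mathbb R^5\setminus P)\times\mathbb R^5$. □

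## 4 Systems of Equations

When $M(x)\equiv\{0\}$, the set $\Omega$ is $C(S^{n-1},\mathbb R^m\setminus\{0\})$. It is homotopy equivalent to $C(S^{n-1},S^{m-1})$. We use three classical facts.

- For $i\ge1$ and $k\ge2$, the group $\pi_i(S^k)$ is finite unless $i=k$, or $k$ is even and $i=2k-1$. In those cases it is finitely generated and abelian of rank one (Serre [16]).
- One has $\pi_2(S^1)=0$, $\pi_3(S^2)=\mathbb Z$, and $\pi_d(S^{d-1})=\mathbb Z/2\mathbb Z$ for $d\ge4$ (see [12]).
- The component of degree $k$ in $C(S^2,S^2)$ has fundamental group $\mathbb Z/2k\mathbb Z$, which is $\mathbb Z$ for $k=0$ (Hu [13]; see also Whitehead [19]).

**Theorem 4.1** (classes of Lipschitz equations). *Let $M(x)\equiv\{0\}$ and $n,m\ge2$. The types correspond to the elements of $\pi_{n-1}(S^{m-1})$. A type carries continuum many classes in the following cases:*

(a) *$m=2$;*

(b) *$m=n+1$;*

(c) *$m\ge5$ is odd and $n=2m-3$;*

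(d) *$m=n=3$ and the type has degree zero.*

*In these cases its classes correspond to the integer sequences with bounded increments, modulo bounded sequences. In every other case the type is a single class.*

**Proof.** Free and based homotopy classes of mappings into $S^{m-1}$ coincide, which gives the types.

For $m=2$, the space $C(S^{n-1},S^1)$ is the product of $S^1$ with the space of based mappings. Each component of the latter has fundamental group $\pi_n(S^1)=0$. Hence $\Gamma=\mathbb Z$.

For $m\ge3$, evaluation at a point is a fibration over the simply connected space $S^{m-1}$. It gives an exact sequence
$$\pi_2(S^{m-1})\to\pi_n(S^{m-1})\to\Gamma\to0.$$
If $m\ge4$, then $\Gamma=\pi_n(S^{m-1})$, and Serre's theorem yields (b) and (c). If $m=3$ and $n\ge4$, then $\Gamma$ is finite. If $m=3$ and $n=2$, there is one type. The constant mappings then give a section of the fibration, so $\Gamma=\pi_2(S^2)=\mathbb Z$, in agreement with (b). The case $m=n=3$ is the third fact above.

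Thus $\Gamma$ is finitely generated and abelian, of rank one in the listed cases and finite otherwise. Apply Theorems 3.3 and 3.4. □

For example, there is one class when $m\ge n+2$, and one class for each integer when $m=n\ge4$. Four equations in seven unknowns have exactly twelve classes, since $\pi_6(S^3)$ has order twelve. For $m=2$, the drift is given by a continuous branch of $\arg G(e^{-t}u)/2\pi$ along any fixed ray, up to bounded terms.

## 5 Applications to Variational Inequalities

Let $M:\mathbb R^n\rightrightarrows\mathbb R^n$ now be maximal monotone as well as proto-differentiable. We use the following standard facts from [15, Chapter 12] and [2, Chapter II].

The mapping $H$ is maximal monotone. Its resolvent $J=(I+H)^{-1}$ is the limit of the resolvents of $\tau^{-1}M(\tau\,\cdot)$, uniformly on bounded sets, and
$$\|Jw-Jw'\|^2\le\langle Jw-Jw',w-w'\rangle.\tag{5.1}$$
The set $K=\operatorname{cl}\operatorname{dom}H$ is a convex cone. For $\lambda>0$, put $J_\lambda=(I+\lambda H)^{-1}$ and $H_\lambda=(I-J_\lambda)/\lambda$. Then $H_\lambda$ is continuous, $H_\lambda p\in H(J_\lambda p)$, and $\|H_\lambda p\|\le\|v\|$ for every $v\in H(p)$. As $\lambda\downarrow0$, $J_\lambda p\to p$ uniformly on compact subsets of $K$.

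For $G\in\mathcal W$, the origin is an isolated zero of the residual
$$x\mapsto x-(I+M)^{-1}(x-G(x)).$$
Its local Brouwer degree is the *index* of $G$.

**Theorem 5.1** (classes for a maximal monotone mapping). *Let $M$ be maximal monotone and proto-differentiable at $0$ for $0$, and let $d=\dim K$. If $d\le1$, there are no exotic classes. If $d\ge2$, the index is a bijection from the types onto $\mathbb Z$, and the type of index $k$ has the following group:*

| | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| $K$ a subspace | $\mathbb Z$ | $\mathbb Z/2k\mathbb Z$ | $\mathbb Z/2\mathbb Z$ |
| $K$ not a subspace | $0$ | $\mathbb Z$ | $\mathbb Z/2\mathbb Z$ |

*For $d\ge2$, the mappings of index $k$ therefore form a single class, with three exceptions:*

(a) *$K$ is a two-dimensional subspace;*

(b) *$K$ is a three-dimensional subspace and $k=0$;*

(c) *$K$ is three-dimensional and is not a subspace.*

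*In each exception they form continuum many classes.*

The proof compares $\Omega$ with simpler spaces. The comparisons can be inverted only approximately and on compact sets, which is enough.

**Lemma 5.2** (comparison on compact sets). *Let $r:A\to A'$ be a continuous mapping of metric spaces, where all fundamental groups of $A'$ are abelian. Suppose that for all compact $C\subset A$ and $C'\subset A'$ with $r(C)\subset C'$, there is a continuous $q:C'\to A$ such that $r\circ q$ and $q\circ r|_C$ are homotopic to the inclusions in $A'$ and $A$. Then $r$ induces a bijection of path components and isomorphisms of fundamental groups.*

**Proof.** The hypothesis makes $r$ bijective on free homotopy classes of mappings from any compact metric space. For surjectivity, let $C'$ be the image of the given mapping. For injectivity, let $C$ contain the images of two given mappings, and let $C'$ be the image of a homotopy between their compositions with $r$.

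Applying this to a point gives the assertion about components. Applying it to a circle shows that each induced homomorphism is injective and that its image meets every conjugacy class. The target group is abelian, so the homomorphism is onto. □

**Proof of Theorem 5.1.** If $d=0$, then $\Omega=E$ and we are in the trivial case of Section 2. Suppose $d\ge1$, and put
$$V=\operatorname{span}K,\qquad B=S\cap K,\qquad\Omega_K=\{p\in C(B,K)\mid p(u)\ne u\text{ for all }u\in B\}.$$

*Step 1: the topology of $\Omega_K$.* If $d=1$, the components of $\Omega_K$ are convex. If $d\ge2$ and $K=V$, then $\Omega_K$ is homeomorphic to $C(S^{d-1},\mathbb R^d\setminus\{0\})$. The proof of Theorem 4.1 then gives the first row of the table for $\Omega_K$.

Suppose $d\ge2$ and $K\ne V$. Then $B$ is a topological $(d-1)$-disk, whose boundary $\partial B$ is the part of $B$ in the relative boundary of $K$. Fix a unit vector $e\in\operatorname{ri}K$. Call $v\in V$ *inward* at $u\in B$ if $u+\tau v\in\operatorname{ri}K$ for some $\tau>0$, and hence for all smaller $\tau>0$. The inward vectors at $u$ form a convex cone that is open in $V$ and contains $e$. It omits $0$ when $u\in\partial B$, and equals $V$ otherwise. Define
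$$\Lambda'=\{v\in C(B,V\setminus\{0\})\mid v(u)\text{ is inward at every }u\},\qquad\Lambda=\{v\in\Lambda'\mid v=e\text{ on }\partial B\}.$$
Restriction from $C(B,V\setminus\{0\})$ to $C(\partial B,V\setminus\{0\})$ is a fibration. The set $\Lambda'$ is the preimage of the convex set of inward fields on $\partial B$, and $\Lambda$ is a fiber over that set. Hence
$$\pi_0(\Lambda')=\pi_0(\Lambda)=\pi_{d-1}(S^{d-1})=\mathbb Z,\qquad\pi_1(\Lambda')=\pi_1(\Lambda)=\pi_d(S^{d-1}),\tag{5.2}$$
the latter at every base point.

Define $r_1:\Omega_K\to\Lambda'$ by
$$r_1(p)(u)=p(u)-u+\varepsilon(p)e,\qquad\varepsilon(p)=\tfrac12\min_{u\in B}\|p(u)-u\|.$$
This field is nonzero. It is inward because $p(u)+\varepsilon(p)e\in\operatorname{ri}K$. For compact $C'\subset\Lambda'$, there is one $\tau>0$ such that $q(v)(u)=u+\tau v(u)$ lies in $K$ for all $v\in C'$ and $u\in B$.

The segment from $v$ to $r_1q(v)$ consists of inward fields. They do not vanish, since the added multiple of $e$ is at most half as long as the accompanying multiple of $v(u)$. For the same reason, the segment from $p$ to $qr_1(p)$ has no fixed points, and its values stay in the convex set $K$. Lemma 5.2 therefore transfers (5.2) to $\Omega_K$. This gives the second row of the table for $\Omega_K$.

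*Step 2: comparison of $\Omega$ with $\Omega_K$.* The relation $0\in h(u)+H(u)$ is equivalent to $J(u-h(u))=u$, and it can hold only for $u\in K$. Thus $h\in\Omega$ if and only if the function
$$r_2(h)(u)=J(u-h(u)),\qquad u\in B,$$
belongs to $\Omega_K$. We verify the hypothesis of Lemma 5.2 for $r_2$.

Given $C$ and $C'$, choose $\eta>0$ such that $\|p(u)-u\|\ge\eta$ for all $p\in C'$ and $u\in B$. Using a continuous linear extension operator from $C(B,\mathbb R^n)$ to $E$, let $q(p)$ extend
$$u\mapsto u-p(u)-H_\lambda p(u).$$
We suppress the argument $u$. Since $J(J_\lambda p+H_\lambda p)=J_\lambda p$ and $J$ is nonexpansive,
$$\|J(p+H_\lambda p)-p\|\le2\|p-J_\lambda p\|.\tag{5.3}$$
For small $\lambda$ the right side is below $\eta$, uniformly over $C'$ and $B$. Then $q(p)\in\Omega$, and the segment from $p$ to $r_2q(p)$ lies in $\Omega_K$.

Next let $h\in C$, and put
$$w_0=u-h(u),\qquad p=Jw_0,\qquad w_1=p+H_\lambda p,\qquad w_\theta=(1-\theta)w_0+\theta w_1.$$
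As $w_0-p\in H(p)$, we have $\|w_1-w_0\|\le2\|w_0-p\|$. By (5.1), the function $\theta\mapsto\langle Jw_\theta-p,w_1-w_0\rangle$ is nondecreasing, and it vanishes at $0$. For $\theta\in[0,1]$, (5.1) and (5.3) now give
$$\|Jw_\theta-p\|^2\le\theta\langle Jw_\theta-p,w_1-w_0\rangle\le\langle Jw_1-p,w_1-w_0\rangle\le4\|p-J_\lambda p\|\,\|w_0-p\|.$$
For small $\lambda$ this is below $\eta^2$, uniformly over $C$ and $B$. Hence $Jw_\theta\ne u$, so the segment from $h$ to $qr_2(h)$ lies in $\Omega$.

Lemma 5.2 applies. It identifies the components and fundamental groups of $\Omega$ with those of $\Omega_K$.

*Step 3: the index.* For $p\in\Omega_K$, choose a continuous extension $\hat p:S\to K$. Let $\operatorname{ind}p$ be the degree of $u\mapsto u-\hat p(u)$. This mapping cannot vanish outside $B$, and $K$ is convex. So the degree does not depend on the extension, and it is locally constant in $p$.

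For $G\in\mathcal W$, the profile eventually lies in a compact subset of $\Omega$. Hence $u-J(u-g(t)(u))$ is bounded away from zero for $u\in S$ and large $t$. The convergence of the rescaled resolvents shows that the index of $G$ equals $\operatorname{ind}r_2(g(t))$ for large $t$.

Because $\hat p$ has values in $V$, the reduction property of degree allows $\operatorname{ind}p$ to be computed on $S\cap V$. Let $d\ge2$. If $K=V$, Hopf's degree theorem says that the index is a bijection from the components of $\Omega_K$ onto $\mathbb Z$.

If $K\ne V$, Step 1 represents those components by mappings $u\mapsto u+\tau v(u)$, with $v\in\Lambda$ and $\tau$ small. Two such mappings with the same $\tau$ agree on $\partial B$, so they can be given the same extension outside $B$. Up to sign, their degrees then differ by $[v]-[v']\in\pi_{d-1}(S^{d-1})$. The index is again a bijection onto $\mathbb Z$.

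The assertions about classes follow from Theorem 3.4. □

Consider now a variational inequality $f(x)+N_C(x)\ni\bar y$ with solution $\bar x$, where $C\subset\mathbb R^n$ is polyhedral convex and $f$ is Lipschitz continuous near $\bar x$. Perturbations of $f$ keep the value $f(\bar x)$ fixed. The critical cone is
$$\bar K=\{u\in T_C(\bar x)\mid u\perp\bar y-f(\bar x)\}.$$

**Corollary 5.3** (polyhedral variational inequalities). *Theorem 5.1 applies with $K=\bar K$. In particular, the following are equivalent:*

(a) *every strongly subregular problem with these $C$, $\bar x$, $\bar y$ and $f(\bar x)$ can be reached by safe steps from one with piecewise affine data;*

(b) *$\bar K$ is neither a two-dimensional subspace nor three-dimensional.*

**Proof.** Take $M(x)=N_C(\bar x+x)+f(\bar x)-\bar y$ and $G(x)=f(\bar x+x)-f(\bar x)$. By the Reduction Lemma of [7], $\operatorname{gph}M$ coincides with $\operatorname{gph}N_{\bar K}$ near the origin. Hence $M$ is proto-differentiable with $H=N_{\bar K}$. Apply Theorems 3.4 and 5.1. □

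Exotic classes can contain problems that are even strongly regular, meaning that the solution is locally unique and Lipschitz continuous in the right side.

**Example 5.4** (spirals on a half-space). *Write points of $\mathbb R^3$ as $x=(z,x_3)\in\mathbb C\times\mathbb R$. Let $C=\{x\mid x_3\ge0\}$ and $M=N_C$, and for $\theta\in\mathbb R$ put*
$$G_\theta(x)=\big(e^{-i\theta\log\|x\|}z,\ x_3\big),\qquad G_\theta(0)=0.$$
*Each $G_\theta+N_C$ is strongly regular at $0$ for $0$, with index $1$ and subregularity modulus $1$. No two of the $G_\theta$ lie in the same class, and all with $\theta\ne0$ lie in exotic classes. If the constraint is removed, they all lie in the class of the identity.*

**Detail.** The mapping $G_\theta$ is Lipschitz continuous, with inverse $G_{-\theta}$. The solution for right side $y$ is $G_{-\theta}(P_Cy)$, where $P_C$ is the projection onto $C$. Also $d(0,G_\theta(x)+N_C(x))=\|x\|$ on $C$.

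The profile is $g(t)(z,x_3)=(e^{i\theta t}z,x_3)$. It runs at rate $\theta/2\pi$ around a fixed loop through the identity, so the index is $1$. To separate the drifts, it suffices to show that this loop has infinite order in $\Gamma=\mathbb Z$.

Take the unit vector in Step 1 to be $(0,1)$. Then $r_1r_2$ sends the $k$th power of the loop to the fields $(-e^{ik\varphi}z,\ \tfrac12-x_3)$, $\varphi\in[0,2\pi]$, on the upper hemisphere $B$. A linear homotopy in $\Lambda'$ turns these into
$$v_\varphi(z,x_3)=\big(-\min\{4x_3,1\}\,e^{ik\varphi}z,\ 1-2x_3\big),$$
which is a loop in $\Lambda$.

Embed $B\times S^1$ in $S^3$ as the standard solid torus, and extend $v/\|v\|$ by $(0,1)$ outside it. The Hopf invariant of the resulting mapping $S^3\to S^2$ depends only on the homotopy class of the loop. It is the linking number of the preimages of two regular values [14]. The preimage of $(0,-1)$ is the core $z=0$, and that of a nearby value is a curve $z=z_0e^{-ik\varphi}$ with $z_0\ne0$. Their linking number is $\pm k$, so the loop has infinite order.

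The last assertion is the case $m=n=3$, degree $1$, of Theorem 4.1. □

## 6 Final Remarks

The radius of strong subregularity in finite dimensions is the same whether perturbations are measured by the calmness modulus or by the Lipschitz modulus [8, (5.8) and (5.11)]. The components do depend on this choice. Calder and Siegel [3] proved that homotopic mappings from a finite-dimensional normal space into a finite complex with finite fundamental group are joined by a homotopy that is continuous in the uniform metric. For two equations of the same type with $m\ge3$, their theorem applies to $G/\|G\|$ and $G'/\|G'\|$ on a punctured ball. It gives a path $\|x\|\varphi_s(x)$ of continuous, strongly subregular mappings that is continuous in the calmness modulus, and whose ends are joined to $G$ and $G'$ by segments. In cases (b)–(d) of Theorem 4.1, the drift is therefore undetectable by continuous calm perturbations, although every safe step preserves it.

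We have not determined the components for the other two stable properties in [8], metric regularity and strong regularity. The planar spirals $e^{-i\theta\log|z|}z$ and Example 5.4 show that the strongly regular mappings can also have continuum many components, because they are already separated within the larger set $\mathcal W$. Our method uses the stability of strong subregularity under calm perturbations in Lemma 2.2, and strong regularity lacks that stability.

Finally, the bound on the number of steps in Theorem 3.4(c) comes from compactness. Its rate of growth in $L$ remains to be found.
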